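# On the Storage Capacity of Nearest Neighbor Representations: A log log Law in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *Nearest Neighbor (NN) representation* is a memory made of $m$ labeled *anchors* in $\mathbb R^n$. It answers a binary query with the label of the closest anchor. We ask how many uniformly random binary patterns with random labels it can hold without error. For real anchors, with $m\to\infty$ and $m\le n^{1/16}$, we prove that the answer is $(\frac12+o(1))\,mn\log_2\log_2 m$. The capacity per anchor entry is thus unbounded, but exponentially smaller than the VC dimension per entry. In the same range we determine the trade-off with *resolution*: entries taken from $q$ evenly spread values store $(1+o(1))\min\{\log_2 q,\frac12\log_2\log_2 m\}$ bits each. Boolean anchors store $(1+o(1))mn$ patterns, which matches the counting bound, whenever $m\to\infty$ and $\log m=n^{o(1)}$.

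## I. Introduction

An associative memory keeps a set of labeled vectors, called anchors, and classifies an input by the anchor nearest to it. Kilic, Sima and Bruck [1] measured such a memory by two quantities: the number of anchors, and the number of bits in an entry of an anchor, called the resolution. They studied how much of each is needed for a given Boolean function. We consider the reverse question: given the anchors and the resolution, how much information does the memory hold?

We formulate it as Cover [7] and Gardner [8] did for the perceptron. Distances are Euclidean, and $\log$ has base 2.

**Definition 1.** A *random memory* of size $P$ consists of independent uniform pairs $(X_1,y_1),\dots,(X_P,y_P)\in\{0,1\}^n\times\{0,1\}$. A set of labeled anchors *stores* it if, for every $t$, some anchor with label $y_t$ is strictly closer to $X_t$ than all anchors with the other label.

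**Definition 2.** For $\Lambda\subseteq\mathbb R$, the *storage capacity* $C_\Lambda(n,m)$ is the largest $P$ for which, with probability at least $1/2$, a random memory of size $P$ is stored by at most $m$ anchors in $\Lambda^n$. We write $C(n,m)$ when $\Lambda=\mathbb R$.

Each stored label is one bit of information. All limits are taken as $n\to\infty$, with $m=m(n)\to\infty$. Since $m$ may grow arbitrarily slowly, this covers the classical order of limits in which $n\to\infty$ first.

The NN complexity of Boolean functions was introduced by Hajnal, Liu and Turán [2]. Its relations to resolution and to circuits were developed in [1], [3], [4]. Two anchors form a perceptron, which stores about $2n$ patterns in general position [7]. For networks with $k$ threshold units, counting gives an upper bound of $O(\log k)$ bits per weight [9].

The closest results for NN representations concern the VC dimension. Improving on Gunn and Kuncheva [6], Anthony [5] showed that it is $\Theta(mn\log m)$ in $\mathbb R^n$ for $n\ge4$. His bound on the growth function gives $C(n,m)=O(mn\log m)$. The matching VC lower bound uses specially arranged points, so it does not apply to random memories. We know of no earlier result that decides whether $C(n,m)/(mn)$ is bounded.

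### A. The Capacity of Real Anchors

**Theorem 1.** *If $m\to\infty$ and $m\le n^{1/16}$, then*
$$C(n,m)=\left(\tfrac12+o(1)\right)mn\log\log m .$$

The formula has a simple explanation for nearly orthogonal anchors of equal length. Their normalized scores on a random input behave like $m$ independent Gaussians, of which the two largest differ by about $1/\sqrt{\log m}$. An entry therefore has about $\sqrt{\log m}$ distinguishable values.

General representations can behave very differently. The construction for PARITY in [2] has collinear anchors and very thin cells, and real anchors can be arranged at many different scales. The main work in the upper bound is to show that no such arrangement helps.

### B. The Capacity of Finite Alphabets

**Definition 3.** An alphabet $\Lambda\subset[0,1]$ of size $q$ is *regular* if it contains $0$ and $1$, is symmetric about $1/2$, and any two of its elements differ by at least $1/(4q)$.

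Examples are $\{0,1\}$ and every uniform grid from $0$ to $1$. The alphabet may depend on $n$.

**Theorem 2.** *Let $m\to\infty$ and $\log m=n^{o(1)}$, and let $\Lambda$ be regular of size $q$. Then*
$$C_\Lambda(n,m)\ge(1-o(1))\,mn\,\min\{\log q,\ \tfrac12\log\log m\}.$$
*The two sides are asymptotically equal if $q\le\sqrt{\log m}$, and also if $m\le n^{1/16}$.*

Wherever these theorems give an asymptotic equality, the threshold is sharp. For each fixed $\eta>0$, the probability of storage tends to $1$ at $1-\eta$ times the capacity, and to $0$ at $1+\eta$ times the capacity.

### C. Contributions and Organization

For uniformly random patterns and labels, and $m\to\infty$, we obtain the following.

- The capacity of real anchors is determined, with its leading constant, for $m\le n^{1/16}$.
- In this range, resolution $(\frac14+o(1))\log\log m$ is necessary and sufficient to reach that capacity asymptotically.
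- Boolean anchors store asymptotically one bit per entry when $\log m=n^{o(1)}$.

Section II gives the upper bound and Section III the lower bound. Section IV draws the consequences for resolution and for NN complexity. The proofs are in the Appendix.

From here on we apply $t\mapsto2t-1$ to all coordinates. Patterns become vectors $x\in\{\pm1\}^n$, and the nearest anchor is the one that maximizes the *score* $\langle a_i,x\rangle-\|a_i\|^2/2$.

## II. The Upper Bound on the Storage Capacity

**Theorem 3.** *Fix $\eta>0$, and let $m\to\infty$ with $m\le n^{1/16}$. A random memory of size $P=\lceil(\frac12+\eta)mn\log\log m\rceil$ is stored by at most $m$ real anchors with probability $2^{-\Omega(P)}$.*

The idea is that every representation tolerates a large amount of noise in its anchors, if the shape of the noise is adapted to the representation.

Put $d=m-1$ and subtract the last score from the others. For $s\in\mathbb R^d$, set $s_m=0$ and let $\operatorname{win}(s)$ be the smallest index $i\in[m]$ that maximizes $s_i$.

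**Lemma 1.** *Let $0<\varepsilon\le1$ and let $B\in\mathbb R^{d\times d}$ be invertible. Let $c,g,g'$ be independent random vectors in $\mathbb R^d$, with $c$ finitely supported and $g,g'$ standard Gaussian. There is a symmetric matrix $R$ with $0\prec R\preceq I$ such that*
$$\det R\ge\Big(\frac{\varepsilon}{9\sqrt{\ln m}}\Big)^{d},\qquad \Pr\big[\operatorname{win}(c+B(g+Rg'))\ne\operatorname{win}(c+Bg)\big]\le\varepsilon .$$

Some directions may require high precision, but the geometric mean over all directions is $O(\sqrt{\log m}/\varepsilon)$, whatever $B$ is. The proof uses the graph Laplacian of the cell boundaries, an object that also appears in the Gaussian multi-bubble problem [13]. We bound its determinant by the first moments of the cells. We then shape the noise with a change of basis due to Lewis [10], a volume estimate in the spirit of Ball [11], and a fixed point argument.

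To pass to binary inputs, we set aside a small number of coordinates. This is the critical index method of Servedio [14], applied to several halfspaces at once as in [15].

**Lemma 2.** *Let $m\le n^{1/16}$ with $n$ large, and let $a_1,\dots,a_m\in\mathbb R^n$. There is $H\subset[n]$ with $|H|\le n^{0.93}$ and the following property. Let $x$ be uniform in $\{\pm1\}^n$, and obtain $\tilde x$ by replacing its coordinates outside $H$ with independent standard Gaussians. For every intersection $\mathcal K$ of at most $m$ open or closed halfspaces with normals among the $a_i-a_j$,*
$$|\Pr[x\in\mathcal K]-\Pr[\tilde x\in\mathcal K]|=O(n^{-1/15}\log^2n).$$

These lemmas concern a fresh input. The stored patterns could be much more sensitive to noise, because the anchors were chosen after seeing them. We exclude this by comparing two independent noisy copies of the representation, using a PAC-Bayesian change of measure [17].

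## III. The Lower Bound on the Storage Capacity

**Theorem 4.** *Fix $0<\eta<1/4$, and let $\ell=\ln m$ satisfy $\ell\to\infty$ and $\ell=n^{o(1)}$. Let $\Omega=-\Omega\subset[-1,1]$ be a set of size $q$ that contains $\pm1$ and whose elements are at least $\ell^{-1/2+\eta}$ apart. With probability $1-o(1)$, a random memory of size $P=\lfloor(1-\eta)mn\log q\rfloor$ is stored by at most $m$ anchors in $\Omega^n$.*

The proof has two stages. The first $n_1=n-n_2$ coordinates store almost all patterns with a margin. The last $n_2=\lceil n/\ell^5\rceil$ coordinates correct the rest. Correcting with reserved coordinates is an idea of Kim and Roche [20].

By discarding an anchor and halving $\eta$, we may assume that $m$ is even. Half of the anchors receive each label. A quantity is *negligible* if it is $O(\ell^{-C})$ for every fixed $C$. Examples are $n^{-c}$, $m^{-c}$ and $\exp(-\ell^{c})$ for fixed $c>0$.

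**The anchors.** For large $n$ we have $q\le\sqrt\ell$. By Chebyshev's inequality, at least half of the vectors in $\Omega^{n_1}$ have at least $n_1/q$ entries equal to $\pm1$. Among these, let $\mathcal A$ be a largest class with the same multiset of absolute values. This class is closed under sign changes, and its vectors have a common norm $\sigma$. Moreover,
$$|\mathcal A|\ge\frac{q^{n_1}}{2(n+1)^q}=q^{(1-o(1))n},\qquad n/\ell\le\sigma^2\le n. \tag{1}$$

Let $\mathcal W$ be the set of $m\times n_1$ matrices with rows in $\mathcal A$ that satisfy $|\langle a_i,a_j\rangle|\le n^{-1/3}\sigma^2$ for $i\ne j$. By Hoeffding's inequality, two random rows violate this with probability at most $2\exp(-n^{1/3}/(2\ell^2))$. Hence $|\mathcal W|\ge|\mathcal A|^m/2$.

**The margin.** For $z\in\mathbb R^m$, let $M_y(z)$ be the largest coordinate with label $y$. Define the levels
$$u_k=\sqrt{2\ell-3\ln\ell}+k/\ell,\qquad 0\le k\le\lceil\ell\rceil .$$
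Call $(z,y)$ *good* if $M_{1-y}(z)\le u_k$ and $M_y(z)>u_{k+1}$ for some $k<\lceil\ell\rceil$. Call $(x,y)$ *good for* $A\in\mathcal W$ if $(Ax/\sigma,y)$ is good. In that case the correct label wins by more than $\sigma/\ell$.

Let $p_A$ be the probability that a uniform $(x,y)$ is good for $A$, and let $p_{A,A'}$ be the probability that it is good for both $A$ and $A'$. A row $a$ of $A$ and a row $a'$ of $A'$ are *matched* if
$$|\langle a,a'\rangle|>(1-\delta)\sigma^2,\qquad\text{where }\delta=\ell^{-1+\eta}.$$
A row is matched at most once, since two of its partners would have inner product larger than $(1-4\delta)\sigma^2$ in absolute value.

**Lemma 3.** *Uniformly over $A,A'\in\mathcal W$ with $k$ matched pairs,*
$$\frac{p_{A,A'}}{p_Ap_{A'}}\le(1+\text{negligible})\,2^{(1+o(1))k/m}.$$

Thus two representations are nearly independent unless some of their anchors almost coincide. A second moment calculation, combined with Marton's coupling [19], completes the first stage.

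**Lemma 4.** *A random memory $(x_t,y_t)_{t\le P}$ on $n_1$ coordinates can be coupled with a matrix $A\in\mathcal W$ and a set $J\subseteq[P]$ so that:*

1. *$(x_t,y_t)$ is good for $A$ whenever $t\notin J$;*
2. *$\mathbb E|J|/P$ is negligible;*
3. *for every function $\psi\ge0$ and uniform $x$,*
$$\mathbb E\sum_{t\in J}\psi(A,x_t)\le P\max_{A'\in\mathcal W}\mathbb E_x\psi(A',x).$$

The third property ensures that the exceptional patterns need only moderate corrections. Entries $\pm1$ suffice to make them.

**Lemma 5.** *Let $N\to\infty$, $P\ge N$ and $\ln P=o(N)$. Let $X$ be uniform in $\{\pm1\}^{P\times N}$. With probability $1-o(1)$, for every $b\in\mathbb R^P$ with $\|b\|_2\le N/4$ there is $v\in\{\pm1\}^N$ such that*
$$\|Xv-b\|_\infty=O\big(\sqrt{N\ln(2P/N)}\big).$$

## IV. The Resolution and the Complexity of Random Memories

We return to the original coordinates. Following [1], a reduced fraction $a/b$ has resolution $\lceil\max\{\log|a+1|,\log|b+1|\}\rceil$. Let $C_r(n,m)$ be the capacity when all entries have resolution at most $r$.

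**Corollary 1.** *Let $m\to\infty$ with $m\le n^{1/16}$. For all integers $r\ge1$, we have $C_r(n,m)=\Theta(mn\min\{r,\log\log m\})$. If also $r\to\infty$, then*
$$C_r(n,m)=(1+o(1))\,mn\min\{2r,\ \tfrac12\log\log m\}.$$

Anchors and resolution are therefore interchangeable until $r$ reaches about $\frac14\log\log m$. Beyond that point, more resolution gives no first-order gain. This saturation point does not depend on $n$. By comparison, three-anchor representations of some symmetric functions need resolution $\Omega(\log n)$ [1].

We can also fix the memory and minimize the number of anchors. This gives the NN complexity, and the Boolean NN complexity, of a random partial Boolean function.

**Corollary 2.** *Let $P/n\to\infty$. With probability $1-o(1)$, the least number of anchors that store a random memory of size $P$ is*

- *$(1+o(1))\,P/n$ for Boolean anchors, if $\log P=n^{o(1)}$;*
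- *$(2+o(1))\,P/\big(n\log\log(P/n)\big)$ for real anchors, if $P\le n^{17/16}$.*

For PARITY, real anchors are exponentially more efficient than Boolean ones [2]. For random memories in the common range of Corollary 2, they save only a factor $(\frac12+o(1))\log\log(P/n)$.

## V. Concluding Remarks

We determined the storage capacity of NN representations, and its dependence on resolution, for $m\to\infty$ with $m\le n^{1/16}$. The lower bounds hold whenever $\log m=n^{o(1)}$, and they are tight throughout that range for regular alphabets of size at most $\sqrt{\log m}$.

We have not proved the upper bound for real anchors when $m>n^{1/16}$. We conjecture that Theorem 1 holds whenever $m\to\infty$ and $\log m=n^{o(1)}$. Our lower bound is also nonconstructive. It is open whether a polynomial-time algorithm can store $\omega(mn)$ random patterns.

## Appendix

### A. Results from the Literature

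**Theorem 5** ([16, Theorem 1.3]). *Let $\mathcal K$ be an intersection of $k\ge2$ halfspaces whose normals $w$ satisfy $\|w\|_\infty\le\tau\|w\|_2$. Its probabilities under the uniform distribution on $\{\pm1\}^n$ and under the standard Gaussian distribution differ by $O(\tau^{1/6}\log^{8/5}k)$.*

Open halfspaces are covered by taking limits of thresholds.

**Theorem 6** (a case of [18, Theorem 2.1]). *Let $\zeta,\zeta'$ be centered Gaussian vectors with unit variances. Suppose their correlations agree except on a set $\mathcal D$ of pairs, where $\zeta$ has correlations $r_{ij}$ and $\zeta'$ has correlations $0$. If $w_i\ge u>0$ for all $i$, then*
$$\big|\Pr[\zeta_i\le w_i\ \forall i]-\Pr[\zeta'_i\le w_i\ \forall i]\big|\le\frac14\sum_{\{i,j\}\in\mathcal D}|r_{ij}|\exp\Big(-\frac{u^2}{1+|r_{ij}|}\Big).$$

**Theorem 7** ([21], [22]). *Let $P\ge N$ and $X\in\{\pm1\}^{P\times N}$. For every $w\in[-1,1]^N$ there is $v\in\{\pm1\}^N$ with $\|X(v-w)\|_\infty=O(\sqrt{N\ln(2P/N)})$.*

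### B. Proofs for Section II

The cells $\Gamma_i=\{s:\operatorname{win}(s)=i\}$ are convex. If $s\notin\Gamma_i$, then $s+\xi$ and $s-\xi$ cannot both lie in $\Gamma_i$. Hence, for a symmetric random vector $\xi$,
$$s\notin\Gamma_i\ \Longrightarrow\ \Pr[s+\xi\in\Gamma_i]\le\tfrac12. \tag{2}$$
Let $\xi'$ be an independent copy of $\xi$, and put $\pi_i=\Pr[s+\xi\in\Gamma_i]$. The two noisy winners differ with probability $\sum_i\pi_i(1-\pi_i)$. By (2) and a union bound,
$$\tfrac12\Pr[\operatorname{win}(s+\xi)\ne\operatorname{win}(s)]\le\Pr[\operatorname{win}(s+\xi)\ne\operatorname{win}(s+\xi')]\le2\Pr[\operatorname{win}(s+\xi)\ne\operatorname{win}(s)]. \tag{3}$$

**Proof of Lemma 1.** Let $e_1,\dots,e_d$ be the standard basis, and put $e_m=0$ and $v_{ij}=e_i-e_j$. Let $\beta_{ij}$ be surface measure on the common facet of $\Gamma_i$ and $\Gamma_j$, divided by $\|v_{ij}\|$. In the sense of distributions,
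$$\nabla\mathbf 1_{\Gamma_i}=\sum_{j\ne i}v_{ij}\,\beta_{ij}. \tag{4}$$
For a symmetric matrix $T\succeq0$, let $\omega_{ij}(T)$ be the integral of the density of $c+Bg+Tg'$ against $\beta_{ij}$. Since $B$ is invertible, these weights are positive and continuous in $T$. For any weights $\omega$, write
$$L(\omega)=\sum_{i<j}\omega_{ij}v_{ij}v_{ij}^{\top}.$$

*Step 1: the determinant of the Laplacian.* Put $F=(BB^\top+T^2)^{1/2}$ and $L=L(\omega(T))$. The vector $c+Bg+Tg'$ has the law of $c+Fh$, with $h$ standard Gaussian and independent of $c$. Gaussian integration by parts and (4) give, for $i\le d$,
$$z_i:=\mathbb E\big[h\,\mathbf 1_{\Gamma_i}(c+Fh)\big]=F\sum_{j\ne i}\omega_{ij}(T)v_{ij}=FLe_i .$$
The cells are disjoint, so
$$\sum_{i\le d}\|z_i\|\le\mathbb E\max\Big\{0,\ \max_{i\le d}\big\langle z_i/\|z_i\|,h\big\rangle\Big\}\le\sqrt{2\ln m}.$$
Hadamard's inequality and the AM–GM inequality now give
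$$\det F\cdot\det L(\omega(T))\le\big(\sqrt{2\ln m}/d\big)^d. \tag{5}$$

*Step 2: the effect of noise.* Let $g''$ be another independent standard Gaussian. We claim that
$$D(T):=\Pr[\operatorname{win}(c+Bg+Tg')\ne\operatorname{win}(c+Bg+Tg'')]\le\sqrt{\pi/2}\,\sum_{i<j}\omega_{ij}(T)\|Tv_{ij}\|. \tag{6}$$
We use the Maurey–Pisier rotation [12]. Put $s_t=c+Bg+T(g'\cos t+g''\sin t)$. For each $t$, the derivative $\dot s_t$ has law $N(0,T^2)$ and is independent of $s_t$.

Let $\chi_i$ and $k_{ij}$ be the convolutions of $\mathbf 1_{\Gamma_i}$ and $\beta_{ij}$ with the $N(0,\gamma^2I)$ density. Then $\nabla\chi_i=\sum_{j\ne i}v_{ij}k_{ij}$, and $\mathbb Ek_{ij}(s_t)=\omega_{ij}(T_\gamma)$ with $T_\gamma=(T^2+\gamma^2I)^{1/2}$. Integrating along the path gives
$$\frac12\sum_i\mathbb E|\chi_i(s_0)-\chi_i(s_{\pi/2})|\le\frac\pi2\sum_{i<j}\omega_{ij}(T_\gamma)\sqrt{2/\pi}\,\|Tv_{ij}\|.$$
Letting $\gamma\to0$ proves (6).

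*Step 3: the best noise for given weights.* Put $\lambda=\varepsilon/(6d)$. For positive weights $\omega$, consider
$$M\mapsto\sum_{i<j}\omega_{ij}\|Mv_{ij}\|-\lambda\ln|\det M|.$$
On positive definite matrices this function is strictly convex, and it tends to infinity at the boundary and at infinity. It therefore has a unique minimizer $T_\omega$ there, which is continuous in $\omega$. The function depends only on $M^\top M$, so $T_\omega$ also minimizes it among all invertible matrices.

Index the pairs $i<j$ by $e$. Put $\gamma_e=\omega_e\|T_\omega v_e\|$ and $w_e=T_\omega v_e/\|T_\omega v_e\|$. Differentiating along $M=(I+tE)T_\omega$, for arbitrary $E$, yields $\sum_e\gamma_ew_ew_e^\top=\lambda I$. Taking traces,
$$\sum_e\omega_e\|T_\omega v_e\|=\varepsilon/6. \tag{7}$$

Below, $S$ ranges over sets of $d$ pairs. We have $|\det w_S|\le1$. We also have $\det v_S\in\{0,\pm1\}$, because the $v_e$ are the columns of a reduced incidence matrix. Two applications of the Cauchy–Binet formula give
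$$\lambda^d=\sum_S(\det w_S)^2\prod_{e\in S}\gamma_e\le\sum_S|\det w_S|\prod_{e\in S}\gamma_e=\det T_\omega\sum_S|\det v_S|\prod_{e\in S}\omega_e=\det T_\omega\det L(\omega). \tag{8}$$

*Step 4: a fixed point.* The weights themselves depend on the noise. On the compact convex set $\{0\preceq T\preceq\Delta I\}$, consider the continuous map
$$T\mapsto\min\{1,\ \Delta/\|T_{\omega(T)}\|_{\rm op}\}\;T_{\omega(T)}.$$
Brouwer's theorem gives a fixed point $T$. By (6) and (7), $D(T)\le\sqrt{\pi/2}\,\varepsilon/6\le\varepsilon/4$.

Suppose that $\|T\|_{\rm op}=\Delta$. Then some $\|Te_k\|$ is at least $\Delta/\sqrt d$. By the triangle inequality, every $i$ has a $j$ with $\|Tv_{ij}\|\ge\Delta/(2\sqrt d)$. Comparing $i$ with this $j$ gives
$$\Pr[\operatorname{win}(c+Bg+Tg')=i\mid c,g]\le\tfrac12+2\sqrt{2d}\,\|c+Bg\|/\Delta .$$
For large $\Delta$ this forces $D(T)>1/4$, a contradiction. So, with $\Delta$ large, we have $T=T_{\omega(T)}$. Combining (5) and (8),
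$$\frac{\det T}{\det F}\ge\Big(\frac{\varepsilon}{6\sqrt{2\ln m}}\Big)^d .$$

*Step 5: truncation.* Put $\Sigma=B^{-1}T^2B^{-\top}$ and $R=(\Sigma(I+\Sigma)^{-1})^{1/2}$. Then $0\prec R\preceq I$ and $\det R=\det T/\det F$, which proves the determinant bound.

Since $R^2\preceq\Sigma$, the vector $Tg'$ has the law of $BRg'+\xi$ for an independent centered Gaussian $\xi$. Write $s=c+Bg$. By (2) and then (3),
$$\Pr[\operatorname{win}(s+BRg')\ne\operatorname{win}(s)]\le2\Pr[\operatorname{win}(s+Tg')\ne\operatorname{win}(s)]\le4D(T)\le\varepsilon.\qquad\blacksquare$$

**Proof of Lemma 2.** Put $\tau=n^{-2/5}$, $s=\lceil2\tau^{-2}\ln(4n/\tau)\rceil$ and $k=\lceil\log n\rceil$. Start with $H=\emptyset$. Suppose that some $w=a_i-a_j$ has been charged fewer than $sk$ times and satisfies $\|w_{H^c}\|_\infty>\tau\|w_{H^c}\|_2$. Move its largest remaining coordinate into $H$, charge $w$, and repeat. At the end, $|H|\le m^2sk\le n^{0.93}$.

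Consider a vector $w$ that was charged $sk$ times. Each charge multiplies $\|w_{H^c}\|_2$ by at most $\sqrt{1-\tau^2}$, so $s$ charges multiply it by at most $\tau/(4n)$. Select the coordinates moved at charges $1,1+s,\dots,1+(k-1)s$. Their absolute weights decrease by a factor of at least $4n$ each time. The last of them, say $\alpha>0$, is at least $4n\rho$, where $\rho$ is the final value of $\|w_{H^c}\|_2$.

The $2^k$ signed sums of the selected weights are at least $\alpha$ apart. For every threshold $\theta$, it follows that
$$\Pr\big[|\langle w_H,x_H\rangle-\theta|\le n\rho\big]\le1/n .$$
For both $x$ and $\tilde x$, Chebyshev's inequality shows that the coordinates outside $H$ contribute more than $n\rho$ in absolute value with probability at most $n^{-2}$. Setting $w_{H^c}$ to zero therefore changes membership in a halfspace with normal $w$ with probability at most $2/n$.

Do this for all such halfspaces of $\mathcal K$, and condition on $x_H$. The nonconstant halfspaces that remain satisfy the hypothesis of Theorem 5. The total error is $4m/n+O(n^{-1/15}\log^2n)$. ∎

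**Proof of Theorem 3.** Choose a constant $\beta>0$ with $(1-4\beta)(\frac12+\eta)\ge\frac12$. Choose $0<\theta<1/24$ with $h_2(12\theta)<\beta$, where $h_2$ is the binary entropy. Choose an integer $K$ with $(3/K)^\theta\le2^{-6}$, and put $\varepsilon=\theta/(4K)$.

*Step 1: a small class of decoders.* Let $\Phi$ consist of all maps
$$\varphi(x,z)=\operatorname{win}(c+B'x_H+Bz),\qquad x\in\{\pm1\}^n,\ z\in\mathbb R^d,$$
with $|H|\le n^{0.93}$ and arbitrary real $c,B',B$. Given $H$, such a map is determined by fewer than $m^2$ halfspaces in dimension $|H|+d$. By Sauer's lemma, the number of restrictions of $\Phi$ to any $n^2$ points is at most
$$(n+1)^{n^{0.93}}(n^2+1)^{m^2(n^{0.93}+m)}=2^{o(mn)}. \tag{9}$$

*Step 2: two rare events.* Let $\mathcal E_1$ be the set of $V\in\mathbb R^{d\times n}$ with the following property: for some $\varphi\in\Phi$ and some labeling of $[m]$, the index $\varphi(x_t,Vx_t)$ has label $y_t$ for all but at most $12\theta P$ values of $t$. For fixed $V$, the randomness of the labels and (9) give
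$$\Pr[V\in\mathcal E_1]\le2^{m+o(mn)}\,2^{-(1-h_2(12\theta))P}\le2^{-(1-\beta)P}.$$

Given $(V,V')$, say that $\varphi$ *splits* $x$ if $\varphi(x,Vx)\ne\varphi(x,V'x)$. Let $\mathcal E_2$ be the set of pairs $(V,V')$ for which some $\varphi\in\Phi$ splits more than $\theta P$ of the patterns, but at most a $1/K$ fraction of the cube.

Fix $(V,V')$ and draw $KP$ additional uniform patterns. If $(V,V')\in\mathcal E_2$, then with probability at least $1/2$ a witnessing $\varphi$ splits at most $2P$ additional patterns, and hence at most $3P$ in total. Condition on the multiset of all $(K+1)P$ patterns. A fixed set of at most $3P$ of them occupies more than $\theta P$ of the first $P$ positions with probability at most $2^P(3/K)^{\theta P}$. Since $2(K+1)P\le n^2$, the bound (9) gives
$$\Pr[(V,V')\in\mathcal E_2]\le2\cdot2^{o(mn)}\,2^P(3/K)^{\theta P}\le2^{-4P}.$$

Let $\nu$ be the law of a $d\times n$ matrix with independent $N(0,2/n)$ entries. By Fubini's theorem and Markov's inequality, with probability $1-2^{-\Omega(P)}$ the memory satisfies
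$$\nu(\mathcal E_1)\le2^{-(1-2\beta)P},\qquad(\nu\otimes\nu)(\mathcal E_2)\le2^{-3P}. \tag{10}$$
We show that a memory satisfying (10) cannot be stored.

*Step 3: adding noise to a representation.* Suppose that it is stored. Add distant anchors until there are exactly $m$. Storage is an open condition, so we may assume that all $d\times d$ minors of the matrix with rows $a_i-a_m$ are nonzero.

Take $H$ from Lemma 2, and set the columns of this matrix in $H$ to zero. Factor the result as $BU$, where $B$ is invertible and $U$ has orthonormal rows that vanish on $H$. There is then a map $\varphi\in\Phi$, with this $H$ and $B$, such that $\varphi(x,Ux)$ is always a nearest anchor of $x$.

The vector $U\tilde x$ is standard Gaussian and independent of $x_H$. Apply Lemma 1 with the random vector $c+B'x_H$ to obtain $R$. For fixed $g'$ and $i$, the event
$$\varphi(x,Ux)=\varphi(x,Ux+Rg')=i$$
is an intersection of $d$ halfspaces with normals $a_i-a_j$, because parallel constraints merge. Summing the estimate of Lemma 2 over $i$ gives
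$$\Pr_{x,g'}[\varphi(x,Ux+Rg')\ne\varphi(x,Ux)]\le\varepsilon+o(1)\le2\varepsilon. \tag{11}$$

Let $\mu$ be the law of $V=U+RG/\sqrt n$, where $G$ has independent standard Gaussian entries. For every $x\in\{\pm1\}^n$, the vector $Vx$ has the law of $Ux+Rg'$. Since $R\preceq I$ and $\|V\|_F^2\le2d+2\|V-U\|_F^2$,
$$\frac{d\mu}{d\nu}(V)=\frac{2^{dn/2}}{(\det R)^n}\exp\Big(\frac n4\|V\|_F^2-\frac n2\|R^{-1}(V-U)\|_F^2\Big)\le\frac{(2e)^{dn/2}}{(\det R)^n}.$$
By Lemma 1, this is at most $2^{(1/2+o(1))mn\log\log m}\le2^{(1-3\beta)P}$. Together with (10), we get
$$\mu(\mathcal E_1)\le2^{-\beta P},\qquad(\mu\otimes\mu)(\mathcal E_2)\le2^{-P}. \tag{12}$$

*Step 4: the contradiction.* Draw $V,V'$ independently from $\mu$. By (3) and (11), $\varphi$ splits an expected fraction at most $4\varepsilon$ of the cube. This fraction exceeds $1/K$ with probability at most $\theta$. By (12), the expected fraction of stored patterns that are split is therefore at most $2\theta+2^{-P}\le3\theta$.

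Now apply the left inequality of (3) to each stored pattern. The expected number of $t$ with $\varphi(x_t,Vx_t)\ne\varphi(x_t,Ux_t)$ is at most $6\theta P$. Markov's inequality gives $\mu(\mathcal E_1)\ge1/2$, contradicting (12). ∎

### C. Proofs for Section III

**Proof of Lemma 3.** *Step 1: reduction to the matched pairs.* Put $\zeta=(z,z')=(Ax,A'x)/\sigma$. Given $y$, goodness for both matrices depends only on the positions of four maxima among the levels $u_k$. Hence $p_{A,A'}$ is a combination, with bounded coefficients, of $O(\ell^4)$ probabilities of the form $\Pr[\zeta_i\le w_i\ \forall i]$, with $w_i\in[u_0,\infty]$.

By Theorem 5 with $\tau=1/\sigma$, replacing $x$ with a Gaussian vector changes these probabilities negligibly. Next, set every correlation to zero except those of matched pairs. Since $e^{-u_0^2}=\ell^3/m^2$, Theorem 6 bounds each resulting change by
$$\ell^3\sum r\,m^{-2/(1+r)},$$
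where $r$ runs over the absolute values of the removed correlations.

Put $r_0=\sqrt2\,n^{-1/6}$. Terms with $r\le r_0$ have $m^{-2/(1+r)}\le2m^{-2}$, so they contribute $O(r_0)$ to the sum. Every other term involves one row of each matrix.

Suppose that a row of $A'$ has absolute correlation at least $t\ge r_0$ with $j$ rows of $A$. Add those rows with suitable signs and apply the Cauchy–Schwarz inequality. This gives $(jt)^2\le j+j^2n^{-1/3}$, and so $j\le2/t^2$. There are two consequences.

- For each row of $A'$, the values $r>r_0$ sum to at most $\sum_{j\le m}\sqrt{2/j}=O(\sqrt m)$. Terms with $r_0<r\le1/4$ thus contribute $O(m^{3/2}m^{-8/5})$.
- At most $32m$ terms have $1/4<r\le1-\delta$. They contribute at most $32m\cdot m^{-1-\delta/2}=32\exp(-\ell^\eta/2)$.

All these errors are negligible. We may therefore take $z$ and $z'$ to be jointly Gaussian, each standard in $\mathbb R^m$, and correlated only along matched pairs. The same argument for $A$ alone shows that $p_A$ differs negligibly from $p:=\Pr[(z,y)\text{ is good}]$.

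*Step 2: the value of $p$.* By the classical limit law for Gaussian maxima [24], there is $b>0$ with $b^2=2\ell-\ln\ell+O(1)$ such that $\sqrt{2\ell}\,(M_0-b)$ and $\sqrt{2\ell}\,(M_1-b)$ converge to independent Gumbel variables. So, with probability $1-o(1)$, both maxima lie in $(u_0,u_{\lceil\ell\rceil-1})$ and differ by more than $2/\ell$. In that case $(z,y)$ is good exactly when $M_y>M_{1-y}$. Hence $p=\frac12-o(1)$.

*Step 3: the effect of the matched pairs.* Let $\phi$ be the indicator that $(z,y)$ is good. Let $\phi_0$ be the indicator of $M_y>M_{1-y}$, and put $\phi_1=\phi_0-\phi$. Then $\phi_1$ is an indicator with mean $o(1)$. For $S\subseteq[m]$ of size $\gamma m$, define
$$\Pi_S\psi=\mathbb E[\psi\mid y,z_S]-\mathbb E[\psi\mid y].$$

Let $f(z)=\pm1$ encode the label of the largest coordinate of $z$. Obtain $z^S$ from $z$ by resampling the coordinates outside $S$. Then $\|\Pi_S\phi_0\|_2^2=\frac14\mathbb E[f(z)f(z^S)]$.

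Consider the largest of the $(2-\gamma)m$ independent variables involved. With probability $\gamma/(2-\gamma)$ it is shared, and then $f(z)=f(z^S)$. If it is a specified variable that belongs to only one vector, then it determines $f$ for that vector. The coordinates of the other vector remain in uniformly random order, so the product has conditional mean zero. Hence
$$\|\Pi_S\phi_0\|_2^2=\frac14\cdot\frac{\gamma}{2-\gamma}.$$

For fixed $y$, take the orthogonal (Hoeffding) decomposition $\phi_1=\sum_T\phi_{1,T}$ over subsets $T\subseteq[m]$. The squared norm of $\Pi_S\phi_1$ is $\sum_{\emptyset\ne T\subseteq S}\|\phi_{1,T}\|_2^2$. This is unchanged if $S$ is randomly permuted within the two label classes. A fixed nonempty $T$ lies in the permuted set with probability at most $2\gamma$. Thus $\|\Pi_S\phi_1\|_2^2\le2\gamma\,\mathbb E\phi_1$. By the triangle inequality, uniformly in $S$,
$$\|\Pi_S\phi\|_2^2\le\Big(\frac14+o(1)\Big)\frac\gamma{2-\gamma}.$$

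Now let $S$ and $S'$ be the matched indices of $z$ and $z'$, so that $\gamma=k/m$. Integrate out the unmatched coordinates and apply the Cauchy–Schwarz inequality. The probability that $(z,y)$ and $(z',y)$ are both good is at most
$$p^2+\|\Pi_S\phi\|_2\|\Pi_{S'}\phi\|_2\le p^2\Big(1+(1+o(1))\frac\gamma{2-\gamma}\Big)\le p^2\,2^{(1+o(1))\gamma}.$$
The last step uses Bernoulli's inequality and the bound $2/(2-\gamma)\le2^\gamma$ on $[0,1]$, which follows from the convexity of $-\log(1-\gamma/2)$. Since $p$ is bounded away from zero, the lemma follows. ∎

**Proof of Lemma 4.** Choose $A$ uniformly from $\mathcal W$. Then choose $\tilde Z_1,\dots,\tilde Z_P$ independently and uniformly among the pairs $(x,y)$ that are good for $A$. Let $Q$ be the law of this sequence, and let $\upsilon$ be the uniform law of a single pair. By Jensen's inequality and Lemma 3, the relative entropy satisfies
$$D(Q\|\upsilon^P)\le\ln\mathbb E_{A,A'}\Big(\frac{p_{A,A'}}{p_Ap_{A'}}\Big)^P\le P\cdot\text{negligible}+\ln\mathbb E_{A,A'}\,q^{(1-\eta+o(1))nk}. \tag{13}$$
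Here $A'$ is an independent copy of $A$, and $k$ is the number of matched pairs.

If $a'$ is matched with $a$, then $\|a'\mp a\|^2<2\delta n$ for one of the two signs. Distinct letters are at least $\ell^{-1/2+\eta}$ apart, so $a'$ differs from $\pm a$ in at most $2\ell^{-\eta}n$ coordinates. There are only $q^{o(n)}$ such vectors. By (1), and since $m=q^{o(n)}$, a uniform element of $\mathcal A$ is matched with some row of $A$ with probability at most $q^{-(1-o(1))n}$.

Replace $A'$ by a matrix with independent uniform rows in $\mathcal A$, and let $k$ count its matched rows. This costs a factor of at most $2$. The last expectation in (13) is therefore at most
$$2\big(1+q^{-(\eta-o(1))n}\big)^m\le3 .$$
Hence $D(Q\|\upsilon^P)/P$ is negligible.

Let $Q_t$ be the conditional law of $\tilde Z_t$ given $\tilde Z_1,\dots,\tilde Z_{t-1}$, with $A$ averaged out. Let $\delta_t$ be its total variation distance from $\upsilon$. Using fresh randomness, set $Z_t=\tilde Z_t$ with probability $\min\{1,\upsilon(\tilde Z_t)/Q_t(\tilde Z_t)\}$. Otherwise put $t$ into $J$ and draw $Z_t$ from $(\upsilon-Q_t)_+/\delta_t$.

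Given all earlier $Z_s$ and $\tilde Z_s$, the pair $Z_t$ is uniform. So $(Z_t)=(x_t,y_t)$ is a random memory, and property 1 holds. Pinsker's inequality and the chain rule give
$$\mathbb E|J|=\sum_t\mathbb E\delta_t\le\sqrt{P\,D(Q\|\upsilon^P)/2},$$
which is property 2.

Finally, condition on $A$, on the whole sequence $\tilde Z$, and on $t\in J$. The law of $Z_t$ is then at most $\upsilon/\delta_t$ pointwise. Since $\Pr[t\in J\mid\tilde Z_1,\dots,\tilde Z_{t-1}]=\delta_t$, we have $\mathbb E[\mathbf 1_{t\in J}/\delta_t]\le1$, with $0/0=0$. This proves property 3. ∎

**Proof of Lemma 5.** Fix a unit vector $\lambda\in\mathbb R^P$. The quantity $\|X^\top\lambda\|_1$ is a sum of $N$ independent subgaussian variables. By the second and fourth moments, their means lie in $[3^{-1/2},1]$. Hence it lies in $[N/2,1.1N]$ except with probability $e^{-\Omega(N)}$.

Put $k=\lfloor cN/\ln(2P/N)\rfloor$ for a small absolute constant $c>0$. For each support of size $k$, take a $1/10$-net of its unit sphere. These nets have at most $\binom Pk21^k$ points in total, which is small enough for a union bound. Passing from the nets to the spheres, with probability $1-o(1)$ every $k$-sparse $\lambda$ satisfies
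$$\tfrac N4\|\lambda\|_2\le\|X^\top\lambda\|_1\le2N\|\lambda\|_2 .$$

As in [23], split an arbitrary $\lambda$ into blocks $\lambda_0,\lambda_1,\dots$ of $k$ entries, in order of decreasing magnitude. Then $\sum_{j\ge1}\|\lambda_j\|_2\le\|\lambda\|_1/\sqrt k$. If $\|b\|_2\le N/4$, it follows that
$$\langle\lambda,b\rangle\le\frac N4\|\lambda\|_2\le\|X^\top\lambda\|_1+\frac{3N}{\sqrt k}\|\lambda\|_1 .$$
The right side is the support function of the compact convex set $X[-1,1]^N+\frac{3N}{\sqrt k}[-1,1]^P$, so this set contains $b$. That is, $\|Xw-b\|_\infty\le3N/\sqrt k$ for some $w\in[-1,1]^N$. Round $w$ using Theorem 7. ∎

**Proof of Theorem 4.** Take the coupling of Lemma 4. Append to each pattern an independent uniform $x'_t\in\{\pm1\}^{n_2}$. Put $T_t=\|Ax_t\|_\infty$, and let $b_t=2T_t+\sigma/\ell$ for $t\in J$.

For a fixed $A'\in\mathcal W$ and uniform $x$, Hoeffding's inequality gives $\Pr[\|A'x\|_\infty>s]\le2me^{-s^2/(2n)}$. Apply property 3 to $\psi(A',x)=\|A'x\|_\infty^2\,\mathbf 1\{\|A'x\|_\infty>3\sqrt{n\ell}\}$. This gives
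$$\mathbb E\sum_{t\in J}T_t^2\le9n\ell\,\mathbb E|J|+Pn/m,$$
which is a negligible multiple of $mn^2$. Property 3 also shows that some $t\in J$ has $T_t>n^{3/4}$ with probability at most $2Pme^{-\sqrt n/2}=o(1)$. Hence, with probability $1-o(1)$,
$$\sum_{t\in J}b_t^2\le mn^2/\ell^{11},\qquad\max_{t\in J}b_t\le3n^{3/4}.$$

Assign each $t\in J$ in turn to the anchor of label $y_t$ whose current sum of assigned values $b_s^2$ is smallest. Each anchor receives a total of at most $2n^2/\ell^{11}+9n^{3/2}\le(n_2/4)^2$. Let $b^{(i)}\in\mathbb R^P$ equal $b_t$ on the patterns assigned to anchor $i$, and $0$ elsewhere. With probability $1-o(1)$, Lemma 5 supplies vectors $v_i\in\{\pm1\}^{n_2}$ such that, for all $i$ and $t$,
$$|\langle v_i,x'_t\rangle-b^{(i)}_t|=O(\sqrt n/\ell^2)<\frac{\sigma}{2\ell}.$$

Take the anchors $(a_i,v_i)\in\Omega^n$. Their norms are equal, so the nearest one is the one with the largest inner product.

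- If $t\notin J$, the correct label leads by more than $\sigma/\ell$ on the first $n_1$ coordinates. The remaining coordinates change each inner product by less than $\sigma/(2\ell)$.
- If $t\in J$, its assigned anchor has inner product larger than $-T_t+b_t-\sigma/(2\ell)=T_t+\sigma/(2\ell)$. Every anchor of the other label has inner product smaller than this value.

Thus all patterns are stored. ∎

### D. Proofs for Sections I and IV

**Proof of Theorem 2.** In the $\pm1$ coordinates, the letters of $\Lambda$ are at least $1/(2q)$ apart. Fix $0<\eta<1/4$ and put $\Delta=\ell^{-1/2+\eta}$. If $2q\Delta\le1$, Theorem 4 applies with $\Omega=\Lambda$.

Otherwise, let $\Omega$ be a maximal symmetric $\Delta$-separated subset of $\Lambda$ that contains $\pm1$. Every letter lies within $\Delta$ of $\Omega\cup\{0\}$. An interval of length $2\Delta$ contains at most $4q\Delta+1\le6q\Delta$ letters. Hence $|\Omega|\ge1/(6\Delta)-1$, and so
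$$\log|\Omega|\ge(\tfrac12-\eta-o(1))\log\log m .$$
Apply Theorem 4 to $\Omega$. Since $\eta$ is arbitrary, the lower bound follows.

There are at most $(2q^n)^m$ lists of $m$ labeled anchors, with repetitions allowed. Each stores a random memory with probability at most $2^{-P}$. This gives the upper bound $(1+o(1))mn\log q$, which matches the lower bound when $q\le\sqrt{\log m}$. When $m\le n^{1/16}$, Theorem 3 supplies the other term of the minimum. ∎

**Proof of Theorem 1.** The upper bound is Theorem 3. For the lower bound, apply Theorem 2 to the uniform grid with $\lceil\sqrt{\log m}\rceil$ letters. ∎

**Proof of Corollary 1.** There are $O(4^r)$ rationals of resolution at most $r$. The counting argument above and Theorem 3 give the upper bounds.

For the lower bounds, let $\Lambda$ be the set of fractions in $[0,1]$ with denominator at most $N=2^r-1$. They have resolution at most $r$ and are at least $N^{-2}$ apart. At least $N^2(1-\sum_{p\text{ prime}}p^{-2})\ge N^2/2$ pairs in $[N]^2$ are coprime, so $|\Lambda|\ge\max\{2,N^2/4\}$. Thus $\Lambda$ is regular and $\log|\Lambda|\ge\max\{1,2r-O(1)\}$. Now apply Theorem 2. ∎

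**Proof of Corollary 2.** Fix a small $\eta>0$. For Boolean anchors, apply the sharp threshold of Theorem 2 with $q=2$ and $m=\lfloor(1\pm\eta)P/n\rfloor$. For real anchors, apply that of Theorem 1 with
$$m=\Big\lfloor\frac{(2\pm\eta)P}{n\log\log(P/n)}\Big\rfloor .$$
Here $m\to\infty$, $m\le n^{1/16}$ for large $n$, and $\log\log m\sim\log\log(P/n)$. In both cases, with probability $1-o(1)$, the larger value of $m$ suffices and the smaller one does not. ∎
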